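# Minimizing the Union in Rewritings of Graph Queries beyond DL-Lite Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ontology-mediated queries over graph data can be answered by rewriting them into unions of conjunctive two-way regular path queries (C2RPQs). Löhnert et al. do this for navigational conjunctive queries (NCQs) and quasi-linear ontologies, and find that large unions make evaluation slow. We determine how far an algorithm can reduce the number of disjuncts. We consider NCQs without data tests and measure them in *blocks*, which are sets of roles or Kleene stars of such sets. An NCQ with $m$ blocks has a computable rewriting with at most $2^m$ disjuncts under every ontology that is quasi-linear with respect to its entailed inclusions. No algorithm can avoid exponentially many disjuncts, even where one would suffice. For every rewriting algorithm and every $k$, some input with $8k$ blocks has a rewriting with one disjunct, yet the algorithm returns at least $2^k$. This holds even if the output may use nested path queries. The construction also shows that it is undecidable whether a union of two C2RPQs is equivalent to a single C2RPQ, and that the size of this C2RPQ has no computable bound.

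**Keywords:** Ontology-Mediated Queries · Navigational Queries · Query Minimization

## 1 Introduction

Virtual knowledge graphs let users query data through the vocabulary of an ontology. Such an *ontology-mediated query* (OMQ) is usually answered by rewriting it into a query that the database can evaluate on its own. For relational data the rewriting is a union of conjunctive queries, and keeping the union small is well understood. If one repeatedly deletes disjuncts that are contained in others, what remains has the least possible number of disjuncts [12].

For graph databases, the natural target is a union of *conjunctive two-way regular path queries* (C2RPQs). Löhnert, Augsten, Okulmus and Ortiz [13] develop such a rewriting for *navigational conjunctive queries* (NCQs) and the quasi-linear logic $\mathcal{ELH}i^{ql}$. In their experiments, evaluation takes about 14 seconds on average for unions of at most ten C2RPQs, and about 153 seconds for unions of more than thirty. They prune the union with a containment test called *structural subsumption*, without which it often has over 2000 disjuncts. Later work covers further ontologies [1,8] and uses nested path queries as the target [14]. To our knowledge, how small the union can be made has not been determined, with or without an ontology.

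The closest known results are positive. Figueira, Morvan and Romero [11] show that the number of atoms *per disjunct* of a union of conjunctive regular path queries can be minimized effectively. It is also decidable whether a union of C2RPQs is equivalent to one of a given tree-width [10], or to one without recursion [2]. The number of disjuncts behaves differently. Regular expressions have a union of their own, so disjuncts can be *merged* even when none is redundant, and merging may take arbitrarily many new variables. Our contributions are the following.

- We rewrite every NCQ with $m$ blocks into at most $2^m$ disjuncts, independently of the quasi-linear ontology (Definition 1). Atomic queries need only one disjunct.
- We show that every rewriting algorithm returns at least $2^k$ disjuncts on some input with $8k$ blocks for which one disjunct suffices. So no improvement of structural subsumption comes close to the optimum, and our upper bound is tight up to a constant factor in the exponent. The lower bound also holds for nested path queries as the target.
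- We show that it is undecidable whether a union of two C2RPQs is equivalent to a single C2RPQ. This statement involves no ontology.

Our proofs build on several known ideas. Botoeva et al. [5] use products to obtain undecidability for conjunctive queries where the problem for their unions is decidable. Products of example graphs are used for path queries in [3]. Case analysis over the words that match path atoms underlies view-based query answering [7], and adding alternatives that detect errors to an atom goes back to [6]. The new ingredient is a product in which each atom takes its path from only one of the two factors, with these choices encoding a computation.

Section 2 fixes the terminology and Section 3 gives the upper bound. Section 4 encodes counter machines as OMQs. Section 5 merges the disjuncts when the machine halts, and Section 6 shows that they cannot be merged otherwise. Section 7 concludes. The proofs of the lemmas and theorems are in the appendix.

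## 2 Preliminaries

**Ontology language.** A *role* is a role name $r$ or its inverse $r^-$. As in [13], a TBox is a finite set of axioms of the forms

$$A_1\sqcap\dots\sqcap A_n\sqsubseteq B,\quad \exists r.A\sqsubseteq B,\quad A\sqsubseteq\exists r.B,\quad r\sqsubseteq s,\quad \exists r^-.\top\sqsubseteq B,\quad A\sqsubseteq\exists r^-.\top,$$

where $r,s$ are role names and $A,A_i,B$ are concept names or $\top$. The semantics is the usual one. The *subrole* relation is the reflexive transitive closure of the role inclusions, extended to inverses.

**Definition 1.** A concept name $D$ is a *filler* of $\mathcal T$ if $\mathcal T$ contains an axiom $\exists r.D\sqsubseteq B$. The TBox $\mathcal T$ is *quasi-linear* if there is no axiom $A_1\sqcap\dots\sqcap A_n\sqsubseteq B$ in $\mathcal T$ with $n\ge2$ such that $\mathcal T\models B\sqsubseteq D$ for some filler $D$.

In [13] this condition is defined by following the inclusions listed in $\mathcal T$, but is then applied to entailed inclusions. The two readings differ. The TBox

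$$\{\exists r.D\sqsubseteq A_1,\ \exists s.D\sqsubseteq A_2,\ A_1\sqcap A_2\sqsubseteq B,\ B\sqsubseteq\exists t.C,\ \exists t.C\sqsubseteq D\}$$

passes the first test, although it entails $\exists r.D\sqcap\exists s.D\sqsubseteq D$. Our upper bound uses Definition 1. The TBoxes in our lower bound satisfy both readings.

**Data model.** An ABox $\mathcal A$ is a finite directed graph whose edges are labelled with role names and whose nodes are labelled with sets of concept names. It may use any symbol, including the auxiliary ones of the TBox. We omit key-value pairs and data tests throughout.

**Query language.** *Regular path expressions* (RPEs) are given by

$$\pi ::= s\mid\langle A\rangle\mid\pi\pi\mid\pi+\pi\mid\pi^*,$$

where $s$ is a role and $\langle A\rangle$ tests a node label. We use the walk semantics. We write $\varepsilon$ for the identity, which is expressible as $\langle A\rangle^*$, and $\pi^-$ for the reversal of $\pi$. We say that $\pi$ *starts at* $u$ if some walk from $u$ matches $\pi$. A *nested* RPE may also use tests $\langle\pi\rangle$, which hold at the nodes where $\pi$ starts. A (nested) C2RPQ is a conjunction of atoms $\pi(y,y')$ with a tuple of answer variables.

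**Definition 2.** An NCQ is a C2RPQ whose atoms are *concept atoms* $(\langle A_1\rangle+\dots+\langle A_n\rangle)(y,y)$ and *role atoms* $(\pi_1+\dots+\pi_n)(y,y')$ or $(\pi_1+\dots+\pi_n)^*(y,y')$, where each $\pi_i$ is $s$ or $s^*$ for a role $s$.

Each role atom is a union of *blocks* $\Gamma$ or $\Gamma^*$, where $\Gamma$ is a set of roles. An atom with an outer star is one block. Any other role atom has one block for each starred summand, and one for its star-free summands if there are any.

An OMQ is a pair $(\mathcal T,q)$ of a quasi-linear TBox and an NCQ. A *rewriting* is a finite union of C2RPQs whose answers over every ABox $\mathcal A$ are the certain answers to $q$ over $(\mathcal T,\mathcal A)$. A *nested rewriting* may use nested C2RPQs.

Fix a finite set $X$ of concept names that contains those of the OMQ. Let $\mathrm{tp}(u)$ be the set of all $B\in X$ with $\mathcal T,\mathcal A\models B(u)$. Let $\mathcal I_Y$ be the tree-shaped chase of $\mathcal T$ on a single node with labels $Y$. Close the edges of $\mathcal A$ under role inclusions and attach a copy of $\mathcal I_{\mathrm{tp}(u)}$ at each node $u$. It is standard that the result $\mathcal U$ is a universal model, so the certain answers are the tuples of ABox nodes that are answers in $\mathcal U$. Certain answers to C2RPQs under $\mathcal{ELHI}$ TBoxes, which include ours, are computable [4].

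## 3 Rewriting with Few Disjuncts

The algorithm of [13] creates a disjunct for each set of concepts that witnesses a concept atom. These disjuncts can be avoided by using conjunctive normal form.

**Lemma 1.** *Let $\mathcal T$ be quasi-linear and let $F$ be a non-empty upward-closed family of subsets of $X$. One can compute RPEs $\delta_1,\dots,\delta_c$ with $c\ge1$ such that, in every ABox, $\mathrm{tp}(u)\in F$ iff every $\delta_h$ starts at $u$.*

**Example 1.** Take $\{A_1\sqcap A_2\sqsubseteq A,\ B_1\sqcap B_2\sqsubseteq A_1,\ C_1\sqcap C_2\sqsubseteq A_2,\ \exists r.C\sqsubseteq C_2\}$, for which $A$ has five witnessing sets [13, Example 4]. The query $A(x)$ has a rewriting with one disjunct. It says that the following four RPEs start at $x$:

$$\langle A\rangle+\langle A_1\rangle+\langle B_1\rangle,\qquad \langle A\rangle+\langle A_1\rangle+\langle B_2\rangle,$$
$$\langle A\rangle+\langle A_2\rangle+\langle C_1\rangle,\qquad \langle A\rangle+\langle A_2\rangle+\langle C_2\rangle+r\langle C\rangle.$$

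The remaining source of disjuncts is the choice of which atoms are matched in the anonymous part of $\mathcal U$. Clipping [9,13] explores these choices one step at a time. We make them all at once.

**Theorem 1.** *Given an OMQ whose query has $m$ blocks, one can compute a rewriting with at most $2^m$ disjuncts.*

The theorem bounds the number of disjuncts, and makes no claim about their size.

## 4 Encoding Counter Machines

A small example shows what decides whether disjuncts can be merged.

**Example 2.** Consider $A(x)\lor\exists y\,(r(x,y)\land s(y,y))$. Suppose a C2RPQ $p$ has the answer $o$ in both $\{r(o,u),s(u,u)\}$ and $\{A(o)\}$. Place its variables as in the first match, and give each atom a fresh path. An atom with both variables at $u$ takes its path from the second match, and every other atom takes it from the first. In the resulting ABox, $o$ is still an answer to $p$. But $o$ lacks the label $A$ and there is no $s$-loop, so two disjuncts are necessary.

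Now add the disjunct $\exists y\,(r(x,y)\land A(y))$. The argument fails, because $u$ may receive the label $A$. Indeed, the three disjuncts merge into $(r+\langle A\rangle)(x,y)\land(s+\langle A\rangle)(y,y)$.

We will make the success of such an argument depend on a computation. A *two-counter machine* $M$ has states $0,\dots,N-1$ with $N\ge2$. It starts in state $0$ with both counters at zero and halts in state $N-1$. Each step changes each counter by at most one and never makes it negative. The step is determined by the state and by which counters are zero. Halting is undecidable [15].

**Theorem 2.** *Given $M$ and $k\ge1$, one can compute in time polynomial in $N$ and $k$ an OMQ with one answer variable and $8k$ atoms, each a single block, with the following properties.*

1. *It has a rewriting with $2^k$ disjuncts, computable from $M$ and $k$.*
2. *If $M$ halts, it has a rewriting with one disjunct.*
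3. *If it has a nested rewriting with fewer than $2^k$ disjuncts, each with at most $K$ variables, then $M$ halts and its counters never exceed $30N(K+1)$.*

We describe the OMQ $(\mathcal T_M,q_M)$ for $k=1$. The general case takes $k$ copies.

**Cells and letters.** A *cell* is a pair $(i,j)$ of integers with $i\ge0$ and $j\ge1$. The configuration with state $s$ and counters $c_1,c_2$ is identified with the cell $(Nc_1+s,\ c_2+1)$. The run starts at $(0,1)$. Every non-halting cell has a successor $\mathrm{next}(i,j)=(i',j')$, with $|i'-i|<2N$ and $|j'-j|\le1$.

Let $P=30N$. Put $\tau(i)=i$ for $i<P$, and $\tau(i)=P+(i\bmod P)$ otherwise. Then $\tau(i)\equiv i \pmod P$, and $\tau(i)$ determines $\tau(i+1)$. The pair $(\tau(i),\tau(j))$ determines whether $(i,j)$ is halting. If it is not, the pair also determines the vector $\mathrm{next}(i,j)-(i,j)$.

We use role names $r$, $g$, and $a_e,b_e$ for $0\le e<2P$, and we abbreviate

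$$a(i)=a_{\tau(i)},\qquad b(j)=b_{\tau(j)},\qquad \alpha=a_1+\dots+a_{2P-1},\qquad \beta=b_0+\dots+b_{2P-1}.$$

Note that $\alpha$ omits $a_0$.

Picture a grid with an $a(i+1)$-edge from $(i+1,j)$ to $(i,j)$ and a $b(j)$-edge from $(i,j)$ to $(i,j+1)$. The cell $(i,j)$ is represented by a shortcut from $(i+2,j)$ to $(i,j+1)$. The shortcut is either an edge $b(j)$, meaning *on*, or a path $a(i+2)a(i+1)$, meaning *off*. The following words move along the grid and read shortcuts:

$$\mathrm{row}(I,i)=a(I)a(I-1)\cdots a(i+1),\qquad \mathrm{col}(J,j)=b(J)b(J+1)\cdots b(j-1),$$
$$\mathrm{on}(i,j)=a(i+3)\,b(j)\,a(i),\qquad \mathrm{off}(i,j)=b(j-1)\,a(i+2)\,a(i+1)\,b(j+1).$$

**Definition 3.** The *forbidden sets* are the following sets of words.

- **(F1)** $\{a_ea_{e'}\}$ if this word is not a factor of $\cdots a(2)a(1)a(0)a(0)$, and $\{b_eb_{e'}\}$ if this word is not a factor of $b(0)b(1)b(2)\cdots$.
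- **(F2)** $\{a_e,\ a_{e'}\}$ for $e\ne e'$.
- **(F3)** $\{a_eb_{e'},\ a_eb_{e''}\}$ for $e'\ne e''$.
- **(F4)** $\{r^-,\ b_e\}$.
- **(F5)** $\{\mathrm{off}(0,1)\}$, and $\{\mathrm{on}(i,j)\}$ for every halting cell $(i,j)$.
- **(F6)** For every cell with $\mathrm{next}(i,j)=(i',j')$, putting $I=i+2N+2$ and $J=\min(j,j')-1$, the set
$$\{\mathrm{col}(J,j)\,\mathrm{row}(I,i+3)\,\mathrm{on}(i,j),\quad \mathrm{row}(I,i'+2)\,\mathrm{col}(J,j'-1)\,\mathrm{off}(i',j')\}.$$

The sets (F1)–(F4) enforce the shape of the grid. The sets (F5) and (F6) say that the initial cell is on, that being on passes to successors, and that no halting cell is on. By periodicity, the cells with $i,j<3P$ already produce all of these sets. The two words in a set (F6) have total length at most $10N$.

**Definition 4.** The TBox $\mathcal T_M$ has a concept name $D_w$ for each non-empty suffix $w$ of a word in a forbidden set. With $D_\varepsilon=\top$, it contains

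- $\exists s.D_w\sqsubseteq D_{sw}$ for each such suffix $sw$,
- $D_w\sqsubseteq E$ or $D_w\sqcap D_{w'}\sqsubseteq E$ for each forbidden set $\{w\}$ or $\{w,w'\}$, respectively,
- $E\sqsubseteq\exists g.\top$, $\ \exists g.\top\sqsubseteq E$ and $A\sqsubseteq\exists r.E$.

The query is

$$q_M(x):=\mathrm{lasso}(x)\land r(x,y_0)\land\alpha^*(y_0,y)\land(a_0+g)(y,z)\land g^*(y,z),$$
$$\text{where}\quad \mathrm{lasso}(x):=b_0(x,x_1)\land\beta^*(x_1,x_2)\land\beta(x_2,x_3)\land\beta^*(x_3,x_2).$$

All fillers are names $D_w$, and $E$ implies none of them, so $\mathcal T_M$ is quasi-linear. Call a node *faulty* if $E$ is entailed at it. Call it *accessible from $o$* if the ABox has a walk matching $r\alpha^*$ from $o$ to it.

**Lemma 2.** *Let $\mathcal A$ be an ABox.*

1. *A node $o$ is a certain answer to $q_M$ iff $\mathrm{lasso}(o)$ holds in $\mathcal A$ and, in addition, $o$ has the label $A$ or some node accessible from $o$ is faulty or has an $a_0$-loop.*
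2. *If all words of some forbidden set start at $u$, then $u$ is faulty. The converse holds if $\mathcal A$ has no $g$-edge and no label $E$ or $D_w$.*

From now on, let $\delta_1,\dots,\delta_c$ be the RPEs that Lemma 1 provides for being faulty. By Lemma 2, the following two C2RPQs form a rewriting:

$$\mathrm{lasso}(x)\land\langle A\rangle(x,x),\qquad\quad \mathrm{lasso}(x)\land r\alpha^*(x,y)\land\bigwedge_{h=1}^c(a_0+\delta_h\delta_h^-)(y,y).\tag{1}$$

## 5 Merging Disjuncts

For an RPE $\pi$, the *protected atom* $[\pi](y,y')$ abbreviates

$$\bigwedge_{h=1}^c\big(\pi+(r+\alpha+\beta)^*\delta_h\delta_h^-\big)(y,y').$$

If $y'$ is mapped to a node that is not faulty, some $\delta_h$ does not start there, so $[\pi]$ is equivalent to $\pi$. If $y'$ is mapped to a faulty node that is reachable from the image of $y$ by $(r+\alpha+\beta)^*$, then $[\pi]$ holds.

**Definition 5.** The C2RPQ $p_n(x)$ has a variable $v_{i,j}$ for all $i,j\ge0$ with $i+j\le n$. It consists of $\mathrm{lasso}(x)$ and of those of the following atoms whose variables exist.

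- **(G1)** $(r\alpha^*+\langle A\rangle\beta^*)(x,v_{i,j})$
- **(G2)** $[\,r\alpha^*a(i)a(i)^-+r+\langle A\rangle\beta^*\,](x,v_{i,j})$
- **(G3)** $[\,\varepsilon+b(j)\,](v_{i,j},v_{i,j+1})$
- **(G4)** $[\,a_0+b(j)\,](v_{0,j},v_{0,j+1})$
- **(G5)** $[\,a(i+1)+r^-r+\varepsilon\,](v_{i+1,j},v_{i,j})$
- **(G6)** $[\,a(i+2)a(i+1)+r^-r\alpha^*+b(j)\,](v_{i+2,j},v_{i,j+1})$

The query can be folded onto an $a$-path by forgetting $j$, and onto a $b$-path by forgetting $i$. This makes it complete. A match at a node that is not a certain answer must instead spread out into a grid, and the run of $M$ then switches on one cell after another.

**Lemma 3.** *If $M$ halts, then $p_n$ is a rewriting of $(\mathcal T_M,q_M)$ for all sufficiently large $n$.*

## 6 Separating Disjuncts

Fix $K$ and let $L=(K+4)P$. The *lasso* has nodes $w_0=o,w_1,\dots,w_{L-1}$. It has a $b(j)$-edge from $w_j$ to $w_{j+1}$ for $j<L-1$, and a $b(L-1)$-edge from $w_{L-1}$ to $w_{L-P}$. We extend it in two ways.

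- $\mathcal A_1$ adds nodes $u_0,\dots,u_L$, an $r$-edge from $o$ to $u_L$, an $a(i)$-edge from $u_i$ to $u_{i-1}$ for $1\le i\le L$, and an $a_0$-loop at $u_0$.
- $\mathcal A_2$ adds the label $A$ at $o$.

By Lemma 2, $o$ is a certain answer in both. A *decoration* of one of these ABoxes adds loops and labels at $o$, using only symbols that do not occur in $(\mathcal T_M,q_M)$.

**Lemma 4.** *Suppose that $M$ does not halt, or that a counter exceeds $(K+1)P$ during its run. Let $p(x)$ be a nested C2RPQ with at most $K$ variables that has the answer $o$ in a decoration of $\mathcal A_1$ and in a decoration of $\mathcal A_2$. Then there is an ABox in which $o$ is an answer to $p$ but not a certain answer to $(\mathcal T_M,q_M)$.*

The proof refines Example 2. The two matches place the variables on a grid. Each atom takes its path from one of the matches, in such a way that exactly the cells of an initial part of the run are on. Since $p$ has few variables, it leaves wide gaps in both directions, and the run can be cut off there without creating a faulty node.

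Theorem 2 follows from (1) and Lemmas 3 and 4. It has three consequences.

**Corollary 1.** *For every $d\ge1$, it is undecidable whether a given OMQ has a rewriting with at most $d$ disjuncts. The same holds for nested rewritings.*

Indeed, if $2^k>d$, the OMQ of Theorem 2 has such a rewriting iff $M$ halts.

**Corollary 2.** *Consider any algorithm that returns a rewriting, or a nested rewriting, for every OMQ. For every $k\ge1$ there is an OMQ with $8k$ blocks that has a rewriting with one disjunct, but on which the algorithm returns at least $2^k$ disjuncts.*

Otherwise, $M$ would halt iff the algorithm returns fewer than $2^k$ disjuncts on the OMQ of Theorem 2.

**Corollary 3.** *It is undecidable whether a union of two C2RPQs with one answer variable is equivalent to a single C2RPQ. Among the unions for which it is, the least number of variables of such a C2RPQ is not bounded by any computable function of the size of the union.*

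For the first claim, take the union (1). A computable bound as in the second claim would give a computable bound on the counters of halting machines, and hence decide halting.

## 7 Conclusion and Future Work

For NCQs and quasi-linear TBoxes, an algorithm can guarantee a number of disjuncts that is exponential in the query and independent of the ontology. It cannot guarantee a subexponential number, even on inputs that need no union at all. Pruning and merging therefore have to remain heuristic, and nested path expressions do not change this.

Our reduction uses local conjunction, an alphabet that depends on the machine, and inverse roles in the merged query. We leave open whether the least number of disjuncts is computable for DL-Lite ontologies, for a fixed ontology, or for one-way target queries.

## A Proofs for Section 3

**Proof of Lemma 1.** We regard $\top$ as a member of every set of concept names. For $Y\subseteq X$, let $\mathrm{cl}(Y)$ be the closure of $Y$ under the conjunction axioms of $\mathcal T$ and under the entailed inclusions $B\sqsubseteq B'$ between concept names or $\top$. Let $\mathrm{imm}$ be the least assignment of subsets of $X$ to the nodes of $\mathcal A$ such that $B\in\mathrm{imm}(u)$ whenever

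- $u$ has the label $B$, or
- $\mathcal T$ contains $\exists s.D\sqsubseteq B$ for a role $s$, and a subrole of $s$ leads in $\mathcal A$ from $u$ to some $v$ with $D\in\mathrm{cl}(\mathrm{imm}(v))$.

We claim that $\mathrm{tp}(u)=\mathrm{cl}(\mathrm{imm}(u))$. The inclusion $\supseteq$ is clear. For the converse we build a model. Close the edges of $\mathcal A$ under role inclusions, and give each $u$ the labels $\mathrm{cl}(\mathrm{imm}(u))$. Add a node $*$ with all labels and all loops. For each $u$ and each $B\in\mathrm{cl}(\mathrm{imm}(u))$, add a disjoint copy of $\mathcal I_{\{B\}}$, with root $e$ say. For each edge $r(e,e')$ of this copy add $r(u,e')$, and for each edge $r(e',e)$ add $r(*,u)$.

The node $*$ satisfies all axioms. So do the nodes of the copies, since they gain only incoming edges with labels that already entered them. At $u$, the conjunction axioms hold by closure, and the new edges satisfy the existential restrictions on right-hand sides. If $u$ satisfies an existential left-hand side through an ABox edge, the conclusion is in $\mathrm{imm}(u)$. If it does so through a new edge, the corresponding root $e$ satisfies it too, so the conclusion is entailed by $B$. The role inclusions are preserved. This proves the claim.

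By quasi-linearity, a filler $D$ lies in $\mathrm{cl}(Y)$ iff $\mathcal T\models B'\sqsubseteq D$ for a single $B'\in Y$. Thus each application of the rules for $\mathrm{imm}$ has at most one premise of the form $B'\in\mathrm{imm}(v)$. The rules therefore form a finite automaton, which yields an RPE $\rho_B$ that starts at $u$ iff $B\in\mathrm{imm}(u)$.

The condition $\mathrm{cl}(\mathrm{imm}(u))\in F$ is monotone in $\mathrm{imm}(u)$ and not constantly false. Write it in monotone conjunctive normal form, and turn each clause into the union of the corresponding RPEs $\rho_B$. If there is no clause, take $\delta_1=\varepsilon$. ∎

**Proof of Theorem 1.** A *choice* $\sigma$ either declares a role atom *internal* or selects one of its blocks, and it does so for every role atom. An atom with $t$ blocks has $t+1\le2^t$ options, so there are at most $2^m$ choices.

Fix $\sigma$. The internal atoms divide the variables into connected components, which we call *classes*. For a class $C$, let $q_C(o_C)$ be the C2RPQ with a fresh answer variable $o_C$ and the following atoms:

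- the concept atoms and internal atoms on $C$;
- $\varepsilon(y,o_C)$ for each $y\in C$ that is an answer variable or belongs to an atom whose selected block is star-free;
- for each atom on $(y,y')$ with selected block $\Gamma^*$, the atom $\Gamma^*(y,o_C)$ if $y\in C$, and the atom $\Gamma^*(o_C,y')$ if $y'\in C$.

The family $F_C$ of all $Y\subseteq X$ such that the root of $\mathcal I_Y$ is an answer to $q_C$ is upward closed and computable. Discard $\sigma$ if some $F_C$ is empty. Otherwise, let $p_\sigma$ consist of:

- for each class $C$, the atoms $\delta_h(o_C,z_{C,h})$ that Lemma 1 gives for $F_C$, with fresh variables $z_{C,h}$;
- $\varepsilon(x,o_C)$ for each answer variable $x\in C$;
- for each non-internal atom from class $C$ to class $C'$, its selected block on $(o_C,o_{C'})$, with each role replaced by the union of its subroles.

A match of $p_\sigma$ in $\mathcal A$ gives a match of each $q_C$ in the tree of $\mathcal U$ attached at the image of $o_C$. Together these form a match of $q$ in $\mathcal U$ with the same answer.

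Conversely, take a match of $q$ in $\mathcal U$ that sends the answer variables to ABox nodes, and fix a walk for each role atom. Declare the atom internal if its walk uses no ABox edge, and otherwise select a block that the walk matches. Each class $C$ then lies in one tree, and we map $o_C$ to the root of that tree.

The walk of a selected star-free block is an ABox edge. The walk of a selected block $\Gamma^*$ goes to the root of its first tree, continues to the root of its last tree, and ends inside that tree. Deleting the closed excursions into trees from the middle part leaves a $\Gamma^*$-walk along ABox edges. Hence each $q_C$ holds in its tree, and $p_\sigma$ is matched in $\mathcal A$. So the union of the $p_\sigma$ is a rewriting. ∎

## B Proofs for Section 4

**Proof of Lemma 2.** The chase of $\mathcal T_M$ never adds the label $A$. The only edges it adds lead to fresh children: $r$-edges from nodes labelled $A$, and $g$-edges from nodes labelled $E$. In the chase, a node has a $g$-successor iff it has the label $E$.

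(1) Take a match of $q_M$ in the chase with $x\mapsto o$. The atoms of $\mathrm{lasso}$ use only ABox edges. If $y_0$ is mapped to an anonymous node, then $o$ has the label $A$. Otherwise $y$ is mapped to an accessible node. If this node has a $g$-successor, it is faulty. If not, the last atom forces $y$ and $z$ to have the same image, and the atom before it gives an $a_0$-loop.

Conversely, each of the listed conditions yields a match. If $o$ has the label $A$, map $y_0$ and $y$ to an $r$-successor of $o$ with label $E$, and $z$ to a $g$-successor of that node. In the other cases, map $y$ to the given accessible node. Map $z$ to a $g$-successor of that node if it is faulty, and to the node itself if it has the loop.

(2) The first claim is immediate. For the converse, the words in forbidden sets use neither $r$ nor $g$ in the forward direction, and no added edge enters an ABox node. Hence $D_w$ is derived at an ABox node only if $w$ starts there in $\mathcal A$. The axiom $\exists g.\top\sqsubseteq E$ fires only at nodes that already have $E$. ∎

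## C Proofs for Section 5

**Proof of Lemma 3.** *Completeness.* Let $o$ be a certain answer, so that $\mathrm{lasso}(o)$ holds. By Lemma 2, one of three cases applies.

*Case 1: some faulty node $z$ is accessible from $o$, or $o$ has the label $A$ and reaches a faulty node $z$ by $\beta^*$.* Map all $v_{i,j}$ to $z$. Then (G1) holds, and so do all protected atoms.

*Case 2: Case 1 fails and $o$ has the label $A$.* By $\mathrm{lasso}(o)$ there is an infinite $\beta$-walk $w_0=o,w_1,\dots$ whose first letter is $b_0$. None of its nodes is faulty, so by (F1) the letter from $w_j$ to $w_{j+1}$ is $b(j)$. Map $v_{i,j}$ to $w_j$. The last summand of each of (G1)–(G6) holds.

*Case 3: Cases 1 and 2 fail.* Then there are an $r$-edge from $o$ to some $u_\ell$, an $\alpha$-walk $u_\ell,\dots,u_0$ with $\ell\ge0$, and an $a_0$-loop at $u_0$. No $u_i$ is faulty. By (F1) and induction on $i$, the letter from $u_i$ to $u_{i-1}$ is $a(i)$. Map $v_{i,j}$ to $u_{\min(i,\ell)}$. The first summand of each atom holds, except in (G2), (G5) and (G6) when a variable has first index greater than $\ell$. That variable is mapped to the $r$-successor $u_\ell$ of $o$, and the second summand holds.

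*Soundness.* Suppose that $p_n$ has a match with $x\mapsto o$, but $o$ is not a certain answer. We identify variables with their images. By Lemma 2, $o$ lacks the label $A$, and no accessible node is faulty or has an $a_0$-loop. By (G1), all $v_{i,j}$ are accessible. So every protected atom holds without its protection, and there is no forbidden set all of whose words start at the same $v_{i,j}$.

We show by induction on $i$ that the following hold for all $j$ with $i+j<n$:

- (a) there is a $b(j)$-edge from $v_{i,j}$ to $v_{i,j+1}$;
- (b) $v_{i,j}$ has no incoming $r$-edge and has an outgoing $a(i)$-edge;
- (c) there is an $a(i+1)$-edge from $v_{i+1,j}$ to $v_{i,j}$.

If (a) failed for $i=0$, then (G3) and (G4) would give an $a_0$-loop at $v_{0,j}$.

Now assume (a) for $i$. By (F4), $v_{i,j}$ has no incoming $r$-edge, so (G2) gives (b). This also excludes the summand $r^-r$ of (G5). Suppose that the summand $\varepsilon$ holds, so $v_{i+1,j}=v_{i,j}$. Then (G2) for $v_{i+1,j}$ gives this node an outgoing $a(i+1)$-edge as well, contrary to (F2). Hence (c) holds.

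Finally, let $i+1+j<n$. If $v_{i+1,j}=v_{i+1,j+1}$, then by (a) and (c) both $a(i+1)b(j)$ and $a(i+1)b(j+1)$ start at this node, contrary to (F3). So (G3) gives (a) for $i+1$.

Take $n$ so large that all variables used below have index sum less than $n$. This is possible because the run is finite. By (b), the middle summand of (G6) is excluded. So for each cell $(i,j)$ of the run, $v_{i+2,j}$ reaches $v_{i,j+1}$ by $b(j)$ or by $a(i+2)a(i+1)$. In the first case $\mathrm{on}(i,j)$ starts at $v_{i+3,j}$, and we call the cell on. If the cell is not on, then $\mathrm{off}(i,j)$ starts at $v_{i+2,j-1}$.

The initial cell is on by (F5). If a cell of the run is on and its successor is not, both words of the corresponding set (F6) start at $v_{I,J}$, which is impossible. So the halting cell of the run is on, contrary to (F5). ∎

## D Proofs for Section 6

**Proof of Lemma 4.** We write $\mathcal A_1,\mathcal A_2$ also for the decorated ABoxes, and let $\mu_1,\mu_2$ be the two matches of $p$. An *$a$-edge* or *$b$-edge* is an edge labelled with some $a_e$ or $b_e$, respectively.

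Suppose that $(u,v)$ satisfies a nested RPE $\pi$ in an ABox. Unfolding the walks that justify this gives a *witness*. This is an ABox whose edges form an undirected tree, without loops or parallel edges, and which has two *ends*, possibly equal, that satisfy $\pi$. It comes with a homomorphism to the original ABox that sends the ends to $u$ and $v$. Its other nodes are called *inner*.

*Step 1: gaps.* One of the $K+1$ intervals $(tP,(t+1)P]$ with $1\le t\le K+1$ contains no $i$ such that $u_i$ is in the image of $\mu_1$. Let $\kappa$ be its left end. Choose $\lambda$ in the same way for the nodes $w_j$ and $\mu_2$. Then $P\le\kappa,\lambda\le(K+1)P$, and the nodes $w_0,\dots,w_{\lambda+P}$ are not on the cycle of the lasso.

Let $R$ be the set of cells in the longest prefix of the run in which all cells $(i,j)$ satisfy $i\le\kappa$ and $j\le\lambda$. It contains $(0,1)$. By the assumption on $M$, it contains no halting cell.

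*Step 2: the ABox $\mathcal B$.* For a variable $y$ with $\mu_1(y)=u_i$ and $i\le\kappa$, put $\mu(y)=(i,\mu_2(y))$. We call this a *grid node*, in column $i$ and row $\mu_2(y)$. For every other variable put $\mu(y)=\mu_1(y)$, and call this an *outer node*. In particular, $\mu(x)=o$ is outer. Grid nodes and outer nodes are the *main nodes*.

For grid nodes $(i,w)$ and $(i',w')$, let $d_1=|i-i'|$, and let $d_2$ be the undirected distance between $w$ and $w'$ in the lasso. The pair is *marked* if it equals $\{(i+2,w_j),(i,w_{j+1})\}$ for some $(i,j)\in R$. We colour every unordered pair of main nodes, including pairs of equal nodes:

- it has colour 1 if one of its nodes is outer;
- it has colour 1 if both are grid nodes, $d_1>d_2$, and the pair is not marked;
- it has colour 2 otherwise.

For each atom $\pi(y,y')$ of $p$, let $t$ be the colour of $\{\mu(y),\mu(y')\}$. Take a fresh witness for $(\mu_t(y),\mu_t(y'))$ in $\mathcal A_t$, and glue its ends to $\mu(y)$ and $\mu(y')$. The witness and its edges are said to have colour $t$.

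If the two ends of the witness coincide, then $\mu(y)=\mu(y')$. For colour 1, equal ends imply that both nodes are the same outer node, since $d_1=0$ excludes this colour for grid nodes. For colour 2, they imply $d_2=0$ and hence $d_1=0$. So the gluing never identifies distinct main nodes. Let $\mathcal B$ be the resulting ABox. Then $\mu$ is a match of $p$ in $\mathcal B$.

Define $f_1(i,w)=u_i$ and $f_2(i,w)=w$, and let $f_1$ be the identity on outer nodes. Extend $f_t$ to the inner nodes of witnesses of colour $t$ by their homomorphisms. Then $f_t$ maps each edge of colour $t$ to an edge of $\mathcal A_t$ with the same label. Only grid nodes can touch edges of both colours.

*Step 3: basic properties.*

**(B1)** *All $b$-edges at a given node have the same colour. A node that touches both an $a$-edge and a $b$-edge is a grid node. No node has both an incoming $r$-edge and a $b$-edge.*

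A node with a $b$-edge of colour 1 is sent into the lasso by $f_1$. So it is not a grid node and has no edge of colour 2. All $a$-edges and $r$-edges have colour 1. A node with an $a$-edge or an incoming $r$-edge is sent to some $u_i$, so its $b$-edges have colour 2. If it has one, it is a grid node. An incoming $r$-edge forces $i=L>\kappa$, which rules this out.

**(B2)** *A path of length at most $10N$ from a grid node $(i,w)$ contains no outer node. If it ends at a grid node $(i',w')$, then $|i-i'|\le20N$. If moreover $w=w_j$ with $j\le\lambda$, then $w'=w_{j'}$ with $j'\le\lambda$ and $|j-j'|\le10N$.*

Here edge directions are ignored. A simple path between main nodes is a sequence of traversals of witnesses from one end to the other. By the gap after $\kappa$, a traversal from a grid node to an outer node has length greater than $P$. Consider a traversal of length $\ell\ge1$ between grid nodes. For colour 1 we have $d_2<d_1\le\ell$. For colour 2 we have $d_2\le\ell$ and $d_1\le\max(d_2,2)\le2\ell$. Summing gives the bounds, and the gap after $\lambda$ gives $j'\le\lambda$.

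**(B3)** *An $a$-edge between a grid node and a main node joins grid nodes in the same row and in adjacent columns.*

Such an edge joins the ends of a witness of colour 1. Both are grid nodes by (B2), and $d_2<d_1\le1$.

An $a_0$-loop cannot be at an inner node. At a main node it would lie in column $0$, contrary to (B3). So $\mathcal B$ has no $a_0$-loop. The node $o$ lacks the label $A$, since it touches only witnesses of colour 1. Also, $\mathcal B$ has no $g$-edge and no label $E$ or $D_w$. By Lemma 2, it remains to show that there is no forbidden set all of whose words start at one node.

*Step 4: the sets (F1)–(F4).* A violation of (F2), or of (F1) by $a$-edges, would be mapped into $\mathcal A_1$ by $f_1$. By (B1), a violation of (F1) by $b$-edges would be mapped into the lasso by $f_1$ or $f_2$. Both are impossible. The sets (F4) are excluded by (B1).

For (F3), suppose that $z$ has $a$-edges to nodes $z'$ and $z''$ with different outgoing $b$-letters. By (B1), $z'$ and $z''$ are grid nodes. They lie in different rows, and in the same column because $f_1(z)$ has only one $a$-successor. By (B3), $z$ is not a main node. So $z'$ and $z''$ are the ends of the witness containing $z$, which has colour 1. This contradicts $d_1=0$.

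*Step 5: reading shortcuts.*

**(On)** *On every path labelled $\mathrm{on}(i,j)$, the $b$-edge leads from $(\hat\imath+2,w_{\hat\jmath})$ to $(\hat\imath,w_{\hat\jmath+1})$ for some $(\hat\imath,\hat\jmath)\in R$ with $\tau(\hat\imath)=\tau(i)$ and $\tau(\hat\jmath)=\tau(j)$.*

By (B1), the $b$-edge joins grid nodes and has colour 2, so $d_2\le1$. The surrounding $a$-letters show that the columns are congruent to $i+2$ and $i$ modulo $P$, so $d_1\ge2$. A pair with $d_1>d_2$ has colour 2 only if it is marked. The map $f_2$ fixes the direction of the edge, and the letters $b(j)$ and $a(i)$ give the values of $\tau$.

**(Off)** *On every path labelled $\mathrm{off}(i,j)$, the two $a$-edges lead from a grid node $(\bar\imath+2,w)$ to a grid node $(\bar\imath,w')$, and this pair is not marked. Moreover, $\tau(\bar\imath+1)=\tau(i+1)$, and the lasso has a $b(j)$-edge from $w$ to $w'$.*

By (B1) the two nodes are grid nodes, and $f_1$ gives their columns. The row $w$ has an incoming letter $b(j-1)$, so its outgoing letter is $b(j)$. The outgoing letter of $w'$ is $b(j+1)$, so $w\ne w'$. By (B3), the node between the two $a$-edges is inner. Hence the two grid nodes are the ends of a witness of colour 1. So the pair is not marked, and $d_2<d_1=2$, which makes $w$ and $w'$ adjacent. An edge from $w'$ to $w$ would give a path $b(j+1)b(j)$ in the lasso, so the edge leads from $w$ to $w'$.

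*Step 6: the sets (F5) and (F6).* By (Off), a path labelled $\mathrm{off}(0,1)$ would show that $\{(2,w_1),(0,w_2)\}$ is not marked, although $(0,1)\in R$. By (On), a path labelled $\mathrm{on}(i,j)$ for a halting cell would give a halting cell in $R$.

Finally, suppose that both words of the set (F6) for $\mathrm{next}(i,j)=(i',j')$ start at one node. From the first word, (On) gives a cell $(\hat\imath,\hat\jmath)\in R$ with the same values of $\tau$ as $(i,j)$. Therefore

$$\mathrm{next}(\hat\imath,\hat\jmath)=(\hat\imath+i'-i,\ \hat\jmath+j'-j).$$

From the second word, (Off) gives an unmarked pair $\{(\bar\imath+2,w),(\bar\imath,w')\}$ with $\bar\imath\equiv i' \pmod P$ and a $b(j')$-edge from $w$ to $w'$.

The grid nodes $(\hat\imath+2,w_{\hat\jmath})$ and $(\bar\imath+2,w)$ are joined by a path of length at most $10N$. By (B2), $|\bar\imath-\hat\imath|\le20N$, and $w=w_{\bar\jmath}$ with $\bar\jmath\le\lambda$ and $|\bar\jmath-\hat\jmath|\le10N$. Also $\bar\jmath\equiv j'\pmod P$ and $w'=w_{\bar\jmath+1}$.

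Thus $(\bar\imath,\bar\jmath)$ and $\mathrm{next}(\hat\imath,\hat\jmath)$ are congruent modulo $P$ in both coordinates, and differ by less than $22N<P$ in each. So they are equal. Since $\bar\imath\le\kappa$ and $\bar\jmath\le\lambda$, this cell belongs to $R$. The pair is therefore marked, a contradiction. ∎

**Proof of Theorem 2.** Take $k$ copies of $(\mathcal T_M,q_M)$ over disjoint signatures. Form the union of the TBoxes and the conjunction of the queries, which share only $x$. A node is a certain answer to this OMQ iff it is a certain answer to every copy. Indeed, a countermodel for one copy extends to a model of all copies by interpreting the other symbols as full relations. The same extension shows that the union is quasi-linear.

Distributing the $k$ copies of the union (1) gives property 1. The conjunction of $k$ copies of the query in Lemma 3 gives property 2.

For property 3, take a nested rewriting with fewer than $2^k$ disjuncts, each with at most $K$ variables. For $\mathbf s\in\{1,2\}^k$, let $\mathcal A_{\mathbf s}$ be the union, over $l=1,\dots,k$, of a copy of $\mathcal A_{s_l}$ in the $l$-th signature, where the copies share only $o$. The node $o$ is a certain answer in all $2^k$ of these ABoxes. So one disjunct $p$ has the answer $o$ in two of them, say $\mathcal A_{\mathbf s}$ and $\mathcal A_{\mathbf s'}$ with $s_l=1$ and $s'_l=2$.

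In both ABoxes, collapse all copies other than the $l$-th onto $o$. Homomorphisms preserve matches, so $p$ has the answer $o$ in decorations of $\mathcal A_1$ and $\mathcal A_2$ over the $l$-th signature. If the assumption of Lemma 4 on $M$ held, $p$ would return a node that is not a certain answer to the $l$-th copy. Hence $M$ halts, and its counters never exceed $(K+1)P=30N(K+1)$. ∎
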